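# The Worst-Case Age Penalty of Packet Replacement over $n$ Identical Links of Bounded Kurtosis Has Order $n/\sqrt{\log n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Updates that are pre-processed at a source often cross several links before reaching a monitor. We study an M/GI/1/1 computation queue followed by $n$ non-preemptive transmission queues, each of which keeps only its newest waiting packet. Transmission times are i.i.d. over packets and links, with unit mean and with variance and kurtosis at most $\kappa$. We prove that the average age of information (AoI) is within an additive $O(n/\sqrt{\log n})$ of that of the best non-preemptive policy, uniformly over these distributions and over all computation queues. For $\kappa$ above an absolute constant, a nearly deterministic two-point distribution attains this order. For Gamma transmission times of shape $k\ge1$, the worst-case order is $n/\log n$. It is attained as $k\to\infty$ when the source computes back to back in a constant time below one, whereas each fixed $k$ gives $O(n^{1-\gamma})$ for some $\gamma>0$. With this source and a long enough line, nearly constant transmission times therefore give a larger AoI than exponential ones.

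## I. Introduction

The age of information (AoI) measures the freshness of the data at a monitor [1]. References [2], [3] analyze packet management in a single queue, including the rule that overwrites a waiting packet with a newer one. [4] shows that determinacy minimizes AoI in several first come first serve queues, although it can be the worst choice under preemption or with infinitely many servers. [5], [6] place a computation queue before an exponential transmission queue, and find numerically that less variable computation helps in the non-preemptive tandem. For multiple hops, [7] solves preemptive exponential lines, [8] treats peak AoI in bufferless exponential lines, and [9] studies the throughput of long loss networks. The closest result to ours is [10, Thm. 2]. For new-better-than-used transmission times of unit mean, it places non-preemptive replacement within $2n-1$ of the optimal average AoI over $n$ hops.

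In this paper, we extend the tandem of [5] to $n$ links with a general transmission time distribution, and ask how much freshness its architecture can lose. The operating point chosen for computation changes the transmission time distribution, so a useful answer must be uniform over distributions. To our knowledge, no sublinear bound of this kind was known. Unlike [10], we assume identical links and compare with non-preemptive policies. In place of its aging assumption, we bound the variance and kurtosis.

We find that the worst-case loss has order $n/\sqrt{\ln n}$ once the kurtosis bound is large enough. Within the Gamma family of shape at least one, it has order $n/\ln n$. Both orders are attained close to determinism, although exactly deterministic links lose at most one time unit.

The intuition is that the line relieves its own congestion only by replacing packets. When links are nearly deterministic, a replacement needs small fluctuations to add up to a whole transmission time. If the mean wait per hop is $1/\theta$, this has probability about $e^{-c\theta}$ for Gaussian-like fluctuations. It can be as small as $e^{-c\theta^2}$ when transmissions of maximal length percolate. A line of $n$ queues exploits such an event only if its probability is not far below $1/n$.

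The proofs build on the equivalent queue of [5], the last-passage view of queues in series [11], a path-counting method of [12], the flat-edge effect in percolation [13], and the Brownian version of Burke's theorem [14], [15].

## II. The Tandem Queue Model

Jobs reach a bufferless computation server as a Poisson process of rate $\lambda\in(0,\infty]$, where $\lambda=\infty$ means that the server never idles. Computation times $P_i>0$ are i.i.d. with finite second moment. The $i$th accepted job enters at time $t_i$, which is its time stamp. Its packet is released at $T_0(i)=t_i+P_i$. We put $t_0=0$ and $X_i=t_i-t_{i-1}$.

Packets then cross queues $1,\dots,n$, which are initially empty. Each has one non-preemptive server and one buffer place, and an arrival overwrites any waiting packet. At a given queue, a departure is processed before a simultaneous arrival. All transmission times are independent copies of $S>0$, independent of the computation queue.

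Let $\Delta_j(t)$ be the age at the output of queue $j$, where queue $0$ is the computation queue, and let
$$\bar\Delta_j=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[\Delta_j(u)]\,du .$$
For $j=0$ the limit exists and equals $\mathbb E[P]+\mathbb E[X^2]/(2\mathbb E[X])$, where $X$ is a computation time plus an independent idle time.

### A. Equivalent Tandem Queue

Following [5], we let overwritten packets travel on. When packet $i$ finds a full queue, we say that it is *merged* into the waiting packet. The combined packet keeps the older index and carries the newer stamp. This leaves the age unchanged.

Attach an independent transmission time $S_j(i)$ to each *cell* $(j,i)$. The cell is *live* if packet $i$ is not merged at any of queues $1,\dots,j$. Let $T_j(i)$ be the time at which the packet containing $i$ leaves queue $j$, with $T_j(0)=-\infty$. Then
$$T_j(i)=\begin{cases}\max\{T_{j-1}(i),T_j(i-1)\}+S_j(i),&(j,i)\text{ live},\\ T_j(i-1),&\text{otherwise}.\end{cases}\tag{1}$$
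Hence every cell satisfies
$$T_j(i)\le\max\{T_{j-1}(i),T_j(i-1)\}+S_j(i).\tag{2}$$

Let $\bar S_j(i)$ be the transmission time of the packet containing $i$ at queue $j$. Its waiting time $W_j(i)$ is the remainder of the transmission in progress when it arrives. We write $Z_i=\sum_{j=1}^nW_j(i)$. Two facts follow from the buffer size.

- **(M1)** If $i$ is merged at queue $j$, then $T_j(i-1)-T_{j-1}(i)>\bar S_j(i-1)$. Indeed, the packet containing $i-1$ is still waiting when $i$ arrives.
- **(M2)** Suppose $\ell\ge3$ consecutive packets reach a queue within time $s$, and the transmission times of the first $\ell-2$ add up to more than $s$. Then one of the $\ell$ packets is merged there. Otherwise, the last one would find its two predecessors present.

Telescoping the time stamps gives
$$\Delta_n(t)-\Delta_0(t)=\sum_iX_i\,\mathbf 1\{T_0(i)\le t<T_n(i)\}.\tag{3}$$

### B. Transmission Times and the Age Penalty

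As in [5], the means may be coupled through $\mathbb E[S]=g(\mathbb E[P])$. We fix an operating point and choose the time unit so that $\mathbb E[S]=1$. Put $\sigma^2=\operatorname{Var}(S)$ and $\varepsilon_j(i)=S_j(i)-1$. The class $\mathcal S_\kappa$ consists of the distributions with
$$0<\sigma^2\le\kappa,\qquad \mathbb E[(S-1)^4]\le\kappa\sigma^4 .$$
For example, the unit-mean Gamma distribution of shape $k\ge1$ has $\sigma^2=1/k$ and lies in $\mathcal S_9$.

We define the *age penalty*
$$G_n=\bar\Delta_n-\bar\Delta_0-n .$$
Section IV shows that $G_n$ equals the gap to the best non-preemptive policy up to $O(1+\sigma\sqrt n)$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change between lines.

## III. Evaluating the Average AoI Penalty

In this section, we prove two theorems. Throughout, $n\ge2$.

**Theorem 1.**

(a) For every computation queue and every $S\in\mathcal S_\kappa$,
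$$G_n\le C\,\frac{n}{\sqrt{\ln n}} .$$

(b) There are absolute constants $\kappa_0,c,C$ with the following property. For all large $n$, some two-point distribution in $\mathcal S_{\kappa_0}$, with $\sigma$ of order $1/\sqrt{\ln n}$, gives
$$G_n\ge c\,\frac{n}{\sqrt{\ln n}}$$
whenever $P$ is constant and equal to the larger of its two values, and $\lambda\ge C\sqrt{\ln n}$.

**Theorem 2.**

(a) Suppose $S$ is Gamma of shape $k\ge1$, or $S\in\mathcal S_\kappa$ with $\sigma\le1/\ln n$. Then $G_n\le Cn/\ln n$ for every computation queue. In the Gamma case, $C$ is absolute.

(b) For each fixed $S\in\mathcal S_\kappa$ there are $C_S,\gamma_S>0$ such that $G_n\le C_Sn^{1-\gamma_S}$ for every computation queue.

(c) Let $\lambda=\infty$ and let $P<1$ be constant. There are absolute constants $c,n_0$ such that, for each $n\ge n_0$ and each sequence in $\mathcal S_\kappa$ with $\sigma\to0$,
$$\liminf G_n\ge cP\,\frac{n}{\ln n}.$$

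### A. Basic Estimates

Let $N_j(J)$ be the number of departures from queue $j$ in a time interval $J$. Put
$$\zeta_j(J)=\sup_{J'\subset J}\big(N_j(J')-|J'|\big),$$
where the supremum is over subintervals.

**Lemma 1.** Condition on queues $0,\dots,j-1$. Then $\bar S_j(i)$ is distributed as $S$, and $\mathbb E[W_j(i)^2]\le C$. For each fixed $J$, we have $\mathbb E[\zeta_j(J)^2]\le C(1+\sigma^2|J|)$.

*Proof.* The cell that supplies a transmission time is selected before that time is revealed. This gives the first claim. It also shows that the transmissions started from a fixed time onward are i.i.d. Let $\nu$ be the first index at which their sum exceeds $s$. At most $\nu$ of them start within time $s$, and $\mathbb E[\nu]\le s+\mathbb E[S^2]$ by Lorden's inequality [16].

Divide the time before the arrival of $i$ into unit intervals. Wald's identity gives
$$\mathbb E[W_j(i)^2]\le(1+\mathbb E[S^2])\sum_{l\ge0}\mathbb E\big[((S-l)^+)^2\big]\le C .$$

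In any $J'\subset J$, all departures but the first end consecutive transmissions of total length at most $|J'|$. Thus $\zeta_j(J)\le1+2\max_{l\le\nu}|M_l|$, where $s=|J|$ and $M_l$ are the centered partial sums. Doob's inequality and $\mathbb E[M_\nu^2]=\sigma^2\mathbb E[\nu]$ complete the proof. ∎

Given the computation queue, the delay $T_n(i)-T_0(i)$ therefore has mean $n$ plus the mean of $Z_i$, and second moment at most $Cn^2$. Truncating it at $y$ lowers its mean by at most $C\min\{n,n^2/y\}$. Moreover, $\sum_{T_0(i)\le t}X_i$ is at most $t$ and has mean $t-o(t)$. Integrating (3), with the packets released after $t-\sqrt t$ treated separately, gives
$$G_n=\limsup_{t\to\infty}\frac1t\,\mathbb E\Big[\sum_{i:\,T_0(i)\le t}X_iZ_i\Big].\tag{4}$$
In particular, a bound on $\mathbb E[Z_i]$ that holds for all release sequences and all $i$ also bounds $G_n$.

A *path* is a sequence of cells in which each step raises one coordinate by one. Let $L(a,b)$ be the largest sum of $\varepsilon$ along a path inside an $a\times b$ rectangle. The endpoints are free and the empty path is allowed. The rectangles are nested as $a$ grows.

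**Lemma 2.** For $b\ge1$ and $\delta>0$,
$$\mathbb E\Big[\sup_{a\ge1}\big(L(a,b)-\delta a\big)^+\Big]\le C\sigma^2b/\delta .$$

*Proof.* We first show that $\|L(a,b)\|_3\le C\sigma\sqrt{ab}$. By symmetry, assume $a\ge b$. Enlarging the rectangle if necessary, cut each of its $b$ lines into $b$ blocks of length $\ell=\lceil a/b\rceil$. Let $V\ge0$ be the largest sum of consecutive entries in a block. Doob's inequality gives $\|V\|_4\le C\sigma\sqrt\ell$.

Let $M_u$ be the largest number of blocks with $V>u$ on a path of the $b\times b$ block grid. Then $L(a,b)\le\int_0^\infty M_u\,du$. For $l\le2b$, there are at most $\binom{b+l}{l}^2\le(3eb/l)^{2l}$ chains of $l$ blocks. With $q=\Pr[V>u]$ and $x=3eb\sqrt q$, we get $\Pr[M_u\ge l]\le(x/l)^{2l}$. Hence
$$\mathbb E[M_u^3]\le3x^2+3\sum_{l\ge2}l^2\min\{1,(x/l)^4\}\le C(x^2+x^3)\le Cb^3q .$$
Minkowski's inequality now gives
$$\|L(a,b)\|_3\le Cb\int_0^\infty\Pr[V>u]^{1/3}du\le Cb\|V\|_4\le C\sigma\sqrt{ab}.$$

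Since $(x-y)^+\le\min\{x,x^3/y^2\}$ for $x\ge 0$ and $y>0$, the range $2^{d-1}<a\le2^d$ contributes at most
$$C\min\big\{\sigma(2^db)^{1/2},\ \sigma^3b^{3/2}\delta^{-2}2^{-d/2}\big\}$$
to the expectation. These terms decay geometrically on both sides of $2^d=\sigma^2b/\delta^2$. Their sum is at most $C\sigma^2b/\delta$. ∎

A sum $\Sigma_\ell$ of $\ell$ independent copies of $S-1$ has kurtosis at most $\kappa+3$. Hölder's inequality gives $\mathbb E[\Sigma_\ell^\pm]\ge c\sigma\sqrt\ell$. By the Paley–Zygmund inequality, there is $c_0=c_0(\kappa)\in(0,1/3]$ such that
$$\Pr[\pm\Sigma_\ell\ge c_0\sigma\sqrt\ell\,]\ge c_0\quad\text{for both signs and all }\ell\ge1.\tag{5}$$

### B. Upper Bounds

In this subsection, we show that a short initial part of the line thins out every input. The rest of the line is then controlled by Lemma 2.

A *group* is a set of consecutive packets leaving some queue. Its *span* is the time between its first and last departures. A group of $\ell$ packets is *tight* if its span is at most $\ell-2$.

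Let $H\ge1/c_0$ be an integer. A group with given departure times is *vulnerable* if there is an event with these properties:

- It has probability at least $1/H$.
- It depends only on the group's own transmission times in the next $H$ queues.
- It forces a member to be merged in those queues, whatever the other packets do.

By (M2) and (5), a group that contains a tight group is vulnerable.

We say that $S$ has *property* $\mathcal F(\delta,H)$ if, for some positive integer $K\le H/\delta$, every group of $K$ packets with span at most $K(1+\delta)$ is vulnerable.

#### 1) From merges to waiting times

**Lemma 3.** Suppose $\mathcal F(\delta,H)$ holds with $\delta\ge\sigma^2$. Then, for every release sequence and every $i$,
$$\mathbb E[Z_i]\le C\big(\sigma^2n/\delta+H^4\ln n\big).$$

*Proof.* Put $\rho=1/(1+\delta)$ and $\eta=1-\rho$, and note that $\sigma^2\le C\eta$ and $\delta\le H$. Let $m=1+H\lceil4H^2\ln n\rceil$. If $m\ge n$, Lemma 1 gives the claim. So assume $m<n$.

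*Step 1: a dense stream contains many vulnerable groups.* Define the excess of a group of $\ell$ packets with span $s$ as $\ell-\rho s$. Scan the packets leaving queue $j$ during $J$. Close the current group as soon as it has $K$ packets or contains a tight group.

A group of size $\ell$ formed in this way is not tight once its last packet is removed, so its span is at least $\ell-3$. Its excess is thus at most $\eta K+3\le2H$. Every closed group of positive excess is vulnerable, and at most one group is left unclosed. The excesses add up to at least $N_j(J)-\rho|J|$. Therefore, with
$$\xi_j(J)=\big(N_j(J)-\rho|J|\big)^+,$$
there are at least $\xi_j(J)/(2H)-1$ disjoint vulnerable groups.

*Step 2: the excess decays.* Select $(\lceil\xi_j(J)/(2H)\rceil-1)^+$ of these groups. Let $Y\le\xi_j(J)$ be the number of them that lose a member in the next $H$ queues. Those queues hold at most $2H$ packets when $J$ begins, so $\xi_{j+H}(J)\le\xi_j(J)-Y+2H$. Hence
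$$\mathbb E[\xi_{j+H}(J)]\le\Big(1-\frac1{2H^2}\Big)\mathbb E[\xi_j(J)]+2H+1 .$$
Lemma 1 gives $\mathbb E[\xi_1(J)]\le\eta|J|+\mathbb E[\zeta_1(J)]\le C(1+\eta|J|)$. By the choice of $m$,
$$\mathbb E[\xi_m(J)]\le CH^3\quad\text{whenever }\eta|J|\le2n^2.\tag{6}$$

*Step 3: the output of queue $m$ is sparse.* Delete all packets after $i$, since they do not affect its timing, and put $t=T_0(i)$. For $0\le d\le\lceil2\log_2n\rceil$, let $s_d=2^d/\eta$ and $J_d=[t-s_d,t]$. Let $s^*$ be the largest $s_d$, and define
$$\beta=1+\sum_d\Big[\xi_m(J_d)+\big(\zeta_m(J_d)-2^{d-3}\big)^+\Big].$$
The second term in each bracket has mean at most $2^{3-d}\mathbb E[\zeta_m(J_d)^2]\le C$. Together with (6), this gives $\mathbb E[\beta]\le CH^3\ln n$.

Write $N(s)=N_m([t-s,t])$ and let $s_{d-1}\le s\le s_d$. If $\delta\ge2$, we use $N(s)\le N(s_d)\le2\rho s+\beta$. If $\delta<2$, we split the interval at $t-s_{d-1}$ to get
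$$N(s)\le\rho s_{d-1}+(s-s_{d-1})+2^{d-3}+\beta\le(1-\eta/4)s+\beta .$$
Both final bounds also hold for $s\le s_0$, because of the term $1$ in $\beta$. In either case,
$$N(s)\le\frac{s}{1+\delta/12}+\beta,\qquad0\le s\le s^*.\tag{7}$$

*Step 4: the remaining queues.* Condition on the first $m$ queues. List the departures from queue $m$ at or after $t-s^*$ in reverse order, as $T_m(i)=\tau_1>\dots>\tau_{a^*}$. At most $2m$ of them occur after $t$. Put $\delta'=\delta/24$ and $B=2m+\beta$. From (7) and $\eta s^*\ge n^2$,
$$\tau_a\le T_m(i)+(1+\delta')(B-a),\qquad -s^*\le(1+\delta')(B-a^*)-n^2/24 .$$

The packet preceding this list, if any, leaves queue $n$ by time $t-s^*+V$, where $\mathbb E[V^2]\le Cn^2$ by Lemma 1. Let $b=n-m$. Iterating (2) over the listed packets and the last $b$ queues bounds $T_n(i)$ by the larger of
$$\max_{a\le a^*}\{\tau_a+a+b+L(a,b)\}\quad\text{and}\quad t-s^*+V+a^*+b+L(a^*,b).$$
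It follows that
$$T_n(i)\le T_m(i)+b+(1+\delta')B+\Big(V-\frac{n^2}{24}\Big)^++\sup_a\big(L(a,b)-\delta'a\big)^+ .$$
We have $\mathbb E[T_m(i)]\le t+Cm$. The last three terms have means at most $CH^4\ln n$, $C$, and $C\sigma^2n/\delta$, the last by Lemma 2. ∎

#### 2) Forcing a merge

**Lemma 4.** Let $\theta\ge1$ and $\delta=\sigma^2\theta$. Property $\mathcal F(\delta,H)$ holds with:

(i) $H\le e^{C\theta}$, if $\sigma\theta\le c_0/2$;

(ii) $H\le e^{C\theta^2}$, for every $S\in\mathcal S_\kappa$;

(iii) $H\le e^{C\theta}$, for every Gamma distribution of shape $k\ge1$;

(iv) $H\le\theta^{C_S}$, for each fixed $S$ and all large $\theta$.

*Proof.* (i) Put $\ell=\lfloor(c_0/(2\sigma\theta))^2\rfloor$, $w=\lceil25\theta/c_0^2\rceil$, and $K=w\ell+2$. Then $K\delta\le C$ and $\delta\le1$. Also,
$$c_0\sigma\sqrt\ell\ge\max\{2\ell\delta,\ c_0^2/(3\theta)\}.$$
Split the first $K-2$ packets into $w$ blocks of size $\ell$. By (5), with probability at least $c_0^w$, each block has $\varepsilon$-sum at least $c_0\sigma\sqrt\ell$ at the next queue. The total then exceeds $w\ell\delta+4\ge K\delta+2$, and (M2) forces a merge.

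For the other parts we may assume $\sigma\theta>c_0/2$, so that $1/\sigma\le C\theta$. We may also assume that the group contains no tight group. Number its packets $1,\dots,K$ and the subsequent queues $1,2,\dots$, with $0$ for the queue it is leaving. Define
$$y_u(l)=T_u(l)-T_u(1)-(l-1),\qquad Y_u=\max_ly_u(l)\ge0 .$$
Since $T_0(K)-T_0(l)\ge K-l-1$, we have $Y_0\le K\delta+2$. As long as no member is merged, (1) gives
$$y_u(l)\le\max\{y_{u-1}(l)-\varepsilon_u(1),\ y_u(l-1)\}+\varepsilon_u(l),\qquad l\ge2.\tag{8}$$
By (M2), a member is then merged at queue $r+1$ if
$$\sum_{l\le K-2}\varepsilon_{r+1}(l)>Y_r+1.\tag{9}$$

(ii) Put $h=c_0\sigma$, $K=\lfloor1/h\rfloor+3$, and $r=\lceil(K\delta+2)/h\rceil$. Each of $K$, $r$ and $K\delta$ is at most $C\theta$.

For $u\le r$, require $\varepsilon_u(1)\ge h$ and $\varepsilon_u(l)\le0$ for $l\ge2$. Then (8) gives $Y_u\le(Y_{u-1}-h)^+$, so $Y_r=0$. Requiring $\varepsilon_{r+1}(l)\ge h$ for all $l$ now gives (9). The whole event has probability at least $c_0^{K(r+1)}\ge e^{-C\theta^2}$.

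For the last two parts, let $E_v=\sum_{v<u\le r}\varepsilon_u(1)$. Let $L_v$ be the largest path sum within packets $2,\dots,K$ and queues $v,\dots,r$. Iterating (8) until queue $0$ or packet $1$ is reached gives
$$Y_r\le\max\Big\{Y_0+L_1-E_0,\ \max_{1\le v\le r}(L_v-E_v)\Big\}.\tag{10}$$

(iii) For each fixed $x$, the probability $\Pr[S-1\ge x\sigma]$ is bounded away from zero over $k\ge1$. This follows from continuity in $k$ and the central limit theorem. Put $K=\lceil1/\sigma\rceil+2$ and $r=\lceil(K\delta+2)/\sigma\rceil$. Again $K$, $r$ and $K\delta$ are at most $C\theta$, and $\sigma K\le4$.

Apply Lemma 2 with the roles of packets and queues exchanged. With probability at least $1/2$, we have $L_v\le\sigma(r-v+1)+C_1$ for all $v$, where $C_1$ is absolute. Require also that $\varepsilon_u(1)\ge2\sigma$ for $u\le r$. Then (10) gives $Y_r\le C_1+1$. Finally, require $\varepsilon_{r+1}(l)\ge(C_1+3)\sigma$ for all $l$, which gives (9). These three independent requirements hold with probability at least $\frac12c^{r+K}\ge e^{-C\theta}$.

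(iv) Take $K$ as in (ii), which is now a constant. Suppose $Y_0\le y$, and let $r=\lceil y^2\rceil$. Require $E_0\ge y$ and $E_v\ge-y/4$ for all $v$. For each of packets $2,\dots,K$, require every sum of $\varepsilon$ over consecutive queues to be at most $y/(4K)$. Then (10) gives $Y_r\le y/2$.

By Donsker's theorem, this event has probability at least $c_S>0$ for all $y\ge y_S$. Starting from $y=K\delta+2$, we reach $y\le y_S$ after $O(\ln\theta)$ such halvings, which use $O(\theta^2)$ queues. The construction in (ii) then finishes the argument in a bounded number of queues. ∎

We now combine Lemmas 3 and 4 with (4), which gives
$$G_n\le C\big(n/\theta+H^4\ln n\big).$$
Choose $\theta=c\sqrt{\ln n}$ in (ii), $\theta=c\ln n$ in (i) and (iii), and $\theta=n^{\gamma_S}$ in (iv). For small enough $c$ and $\gamma_S$, we have $H^4\le\sqrt n$. Bounded values of $n$ are covered by Lemma 1. This proves Theorems 1(a), 2(a) and 2(b).

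### C. Lower Bound for Two-Point Transmission Times

Declare the cells of $\mathbb Z^2$ independently *short* with probability $p$, and *long* otherwise. A *backward path* is a path read in reverse.

We use the following contour estimate for oriented percolation [17, Sec. 10]. For small $p$, the probability that none of $l$ adjacent cells on an antidiagonal starts an infinite backward path of long cells is at most $Ce^{-cl}$. Fix such a $p$. All constants in this subsection are absolute.

**Lemma 5.** There is $\gamma>0$ such that, for all large $w$, with probability at least $1-e^{-\gamma w^2}$ a given cell starts an infinite backward path with fewer than $w$ short cells.

*Proof.* Define the cost of a cell as the least number of short cells on a backward path from the given cell to it. Suppose the event fails. By König's lemma, only finitely many cells have cost below $w$.

For each $l\le w$, every infinite backward path therefore has a first cell of cost at least $l$. That cell is short, has cost exactly $l$, and is at least $l-1$ steps from the start. So the short cells of cost $l$ block all infinite paths from the $l$ cells at distance $l-1$. These blocking sets are disjoint for different $l$. The van den Berg–Kesten inequality for disjoint occurrence of increasing events [18] bounds the probability of failure by $\prod_{l\le w}Ce^{-cl}\le e^{-\gamma w^2}$. ∎

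Put $w=\lceil\sqrt{3\ln n/\gamma}\,\rceil$ and $h=1/(4w)$. Let long transmissions take time $1$, let short ones take $1-h$, and let $P=1$. The mean transmission time is $1-ph$, and we rescale at the end. The kurtosis is at most $\kappa_0=1/p$. The release gaps are $1+I_i$, where the idle times $I_i$ have mean $1/\lambda$.

#### 1) Cheap routes

A *route* to a cell is a path to it that starts in queue $1$. Call a route *cheap* if it has fewer than $w$ short cells and fewer than $An$ cells, where $A$ is a large integer constant.

At most $(eA)^n$ backward paths of $An$ cells from a given cell stay within queues $1,\dots,n$. Each has fewer than $w$ short cells with probability at most $e^{-pAn/8}$. For large $A$, Lemma 5 thus shows that a cell lacks a cheap route with probability at most $n^{-3}+e^{-n}$.

Fix $i>2An$. With probability at least $1-C/n$, all cells $(j,i')$ with $1\le j\le n$ and $i-An\le i'\le i$ have cheap routes. We work on this event.

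Let $\pi$ be a cheap route to $(n,i)$. Let $R$ consist of the cells $(j,i')$ with $i'\le i$ for which $\pi$ contains some $(j,i'')$ with $i''\le i'$. Every cell of $R$ has a route inside $R$ with fewer than $2w$ short cells. To obtain it, follow the cell's own cheap route backward, and switch to $\pi$ on first meeting it.

#### 2) All cells of $R$ are live

Put $\psi(j,i')=T_j(i')-i'-j$. The function $\psi(0,\cdot)$ is nondecreasing. By (2), every cell has a predecessor whose $\psi$ is at least as large as its own. By (1), stepping into a live cell lowers $\psi$ by at most $h$ if the cell is short, and does not lower it if the cell is long.

We use induction on $j+i'$. Cells of queue $1$ are live, since no packet waits there. Let $(j,i')\in R$ with $j\ge2$. Then $(j-1,i')\in R$ has a route $\pi'$ of live cells, fewer than $2w$ of which are short. Say that it starts at $(1,i_1)$. The bound
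$$\psi\le\psi(j-1,i')+2wh$$
holds on $\pi'$ and at every $(0,i'')$ with $i''\le i_1$.

Starting from $(j,i'-1)$, step backward repeatedly to a predecessor whose $\psi$ is at least as large. This path begins on the earlier-packet side of $\pi'$. It must therefore meet $\pi'$ or end at some $(0,i'')$ with $i''<i_1$. So the bound holds at $(j,i'-1)$ as well, which means
$$T_j(i'-1)-T_{j-1}(i')\le2wh=\tfrac12<1-h .$$
By (M1), packet $i'$ is not merged at queue $j$. This completes the induction.

In particular, $\pi$ is live, and so
$$T_n(i)-T_0(i)\ge n-wh-\sum_{i-An<l\le i}I_l .$$
Taking expectations and subtracting the total mean transmission time $n(1-ph)$ gives
$$\mathbb E[Z_i]\ge phn-C-An/\lambda .$$
For $\lambda\ge2A/(ph)$ and large $n$, this is at least $phn/3$.

Finally, $X_i\ge1$ for $i\ge2$, and the first $\lfloor t/3\rfloor$ packets are released by time $t$ with probability tending to one. Given the releases, each $Z_i$ has mean at most $Cn$, so the exceptional event is negligible. Thus (4) gives $G_n\ge phn/9$. Rescaling time by $1-ph$ proves Theorem 1(b).

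### D. Lower Bound for Vanishing Variance

We now prove Theorem 2(c). Fix a large $n$, and put
$$\theta=12\ln n,\qquad\tau=\frac{n}{(32\theta)^2},\qquad N=\lfloor\tau/\sigma^2\rfloor,\qquad\omega=\sigma^{1/3}.$$
Relabel the packets leaving queue $1$ consecutively, so that an arbitrary fixed one is packet $0$. We examine packets $0,\dots,N$ and write $Z(i)=\sum_{j=2}^nW_j(i)$. All estimates below are uniform in the choice of packet $0$.

By the fourth moment bound, all $S_j(i)$ with $1\le i\le N$ and all $\bar S_j(0)$ lie within $\omega$ of $1$, except with probability $O(\sigma^{2/3})$. We work on this event. For small $\sigma$, these transmissions are longer than $P$, so queue $1$ does not idle.

Define
$$V_j(i)=T_j(i)-T_{j-1}(i),\qquad A_j(i)=T_j(i)-T_j(i-1).$$
Then $A_1(i)=S_1(i)$. At a live cell, with $z=V_j(i-1)-A_{j-1}(i)$, equation (1) reads
$$V_j(i)=S_j(i)+z^+,\qquad A_j(i)=S_j(i)+z^-.\tag{11}$$

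#### 1) A lossless reference line

Define $\tilde V$ and $\tilde A$ by applying (11) at every cell with $j\ge2$, using the same transmission times. The boundary values are $\tilde A_1(i)=S_1(i)+\theta\sigma^2$ and $\tilde V_j(0)=1+U_j$, where the $U_j$ are independent exponential variables of rate $\theta$.

Let $\sigma\to0$. The invariance principle and continuity of the reflection map show that $\tilde V_j(\lfloor u/\sigma^2\rfloor)-1$ converges jointly in distribution to the waiting processes $U_j(u)$ of a Brownian tandem. The first of these queues is a stationary reflected Brownian motion with drift $-\theta$ and variance parameter $2$. The Brownian Burke theorem [14], [15] states that its output has the same law as its input. By induction, every $U_j(\cdot)$ is such a stationary process, with exponential marginal of rate $\theta$.

On an interval of length $\theta^{-2}$, the supremum of $U_j$ is at most its initial value plus the independent range of its driving process. Hence $\mathbb E[\exp(\frac\theta2\sup U_j)]\le C$ on that interval. A union bound gives
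$$\Pr\Big[\max_j\sup_{u\le\tau}U_j(u)\ge\tfrac12\Big]\le Cn(1+\tau\theta^2)e^{-\theta/4}\le C/n,$$
with $C$ absolute. The limit paths are continuous. So with probability at least $1-C/n-o(1)$, throughout the window,
$$\tilde V_j(i)\le\tfrac32,\qquad|\tilde V_j(i)-\tilde V_j(i-1)|\le\frac1{8n}.\tag{12}$$

#### 2) Few packets are merged

Let $D(i)=\sum_{j=2}^n(V_j(i)-\tilde V_j(i))^+$. At a live cell, (11) gives
$$\begin{aligned}(V_j(i)-\tilde V_j(i))^++(\tilde A_j(i)-A_j(i))^+&=(z-\tilde z)^+\\&\le(V_j(i-1)-\tilde V_j(i-1))^++(\tilde A_{j-1}(i)-A_{j-1}(i))^+ .\end{aligned}$$
Summing over the live cells of packet $i$ shows that together they raise $D$ by at most $\theta\sigma^2$.

Suppose $i$ is merged at queue $j$. By (M1), $V_j(i)>1-\omega$. Also,
$$V_j(i-1)=V_j(i)+A_{j-1}(i),\qquad A_{j-1}(i)\ge1-\omega .$$
Thus $V_j$ falls by at least $1-\omega$ from a value of at least $2-2\omega$. At later queues, $V$ does not change. By (12), the cells of packet $i$ that are not live lower $D$ by at least $\frac12-2\omega-\frac18\ge\frac14$.

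Since $D\ge0$ and $D(0)\le Z(0)+n\omega$, the number $M$ of merged packets among $1,\dots,N$ satisfies
$$M\le4\big(Z(0)+n\omega+\theta\tau\big).\tag{13}$$

#### 3) Few merges imply long waits

Follow any path from $(2,1)$ to $(n,N)$, entering from $(1,1)$. At a live cell, $T$ rises by at least that cell's transmission time. At any other cell, the shortfall is at most $1+\omega$ if the step comes from the previous packet, and at most $2\omega$ if it comes from the previous queue. Each merged packet therefore costs at most $2$ when $\sigma$ is small.

Let $L'$ be the largest $\varepsilon$-sum over these paths. Then
$$T_n(N)-T_1(1)\ge N+n-2+L'-2M .$$
Subtract $T_1(N)-T_1(1)=\sum_{i=2}^NS_1(i)$ and use (13) to obtain
$$Z(N)+8Z(0)\ge L'-\sum_{i=2}^N\varepsilon_1(i)-8\theta\tau-9n\omega.\tag{14}$$

As $\sigma\to0$, the variable $L'/\sqrt\tau$ converges in distribution to the Brownian last-passage value for $n-1$ lines and unit time. That value is distributed as the largest eigenvalue of a GUE matrix of order $n-1$ [19], so its ratio to $\sqrt n$ tends to $2$ in probability. The sum in (14) has variance at most $\tau$. Moreover,
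$$\sqrt{n\tau}=\frac{n}{32\theta},\qquad 8\theta\tau=\frac{n}{128\theta}.$$
For $n\ge n_0$ and small $\sigma$, we conclude that $Z(N)+8Z(0)\ge n/(64\theta)$ with probability at least $1/2$. Since waiting times are nonnegative,
$$\mathbb E[Z(N)]+8\,\mathbb E[Z(0)]\ge\frac{n}{128\theta}.$$

Averaging over the choice of packet $0$, the lower limit of the averages of $\mathbb E[Z(i)]$ is at least $n/(1152\theta)$. Each packet leaving queue $1$, other than the first, contains a job of weight $X_i=P$. The first $\lfloor t/3\rfloor$ of these packets leave queue $1$ by time $t$ with probability tending to one, and Lemma 1 again makes the exceptional event negligible. Thus (4) gives $G_n\ge Pn/(3456\theta)$, which proves Theorem 2(c).

## IV. Consequences and Discussion

Keep the computation queue fixed. Let $\bar\Delta_n^*$ be the infimum of the average AoI over non-preemptive policies that do not know a transmission time before starting it. These policies may wait, discard, reorder, and observe the whole line.

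**Corollary 1.** For $S\in\mathcal S_\kappa$,
$$\bar\Delta_0+n\le\bar\Delta_n^*\le\bar\Delta_0+n+C(1+\sigma\sqrt n).$$
Consequently, Theorems 1 and 2 hold with the optimality gap $\bar\Delta_n-\bar\Delta_n^*$ in place of $G_n$, after adjusting constants.

*Proof.* For any policy, let $T_j(i)$ be the first time a stamp of at least $t_i$ leaves queue $j$. Identity (3) still holds. The first such packet to enter service at queue $j$ does so no earlier than $T_{j-1}(i)$, and it is also the first to finish. Hence $T_n(i)-T_0(i)$ is at least a sum of $n$ variables distributed as $S$. The argument leading to (4) gives the lower bound.

For the upper bound we use the known device of deliberate waiting [20]. At each multiple of $1+\delta$, admit to queue $1$ only the newest packet released since the previous multiple. By (2) and Lemma 2, every mean delay is at most $n+1+2\delta+C\sigma^2n/\delta$. Take $\delta=\sigma\sqrt n$. ∎

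We next return to the tradeoff between computation and transmission, and restore the time unit.

**Corollary 2.** Consider any set of operating points at which $S/\mathbb E[S]\in\mathcal S_\kappa$, and suppose one of them minimizes
$$\Phi=\bar\Delta_0+n\,g(\mathbb E[P]).$$
Packet replacement at that point is within a factor $1+C/\sqrt{\ln n}$ of the best average AoI over all these operating points and all the above policies.

*Proof.* At each point, Corollary 1 and Theorem 1(a) give $\Phi\le\bar\Delta_n^*\le\bar\Delta_n\le(1+C/\sqrt{\ln n})\Phi$. ∎

For example, take constant $P$, $\lambda=\infty$, and the function $g(P)=B_0e^{-\alpha P}$ of [5]. Then $\Phi=3P/2+nB_0e^{-\alpha P}$. The minimizer is $P=\alpha^{-1}\ln(2\alpha B_0n/3)$ whenever this value is feasible.

Finally, Theorem 2(b) and (c) give the following reversal of the usefulness of determinacy.

**Corollary 3.** Let $\lambda=\infty$, let $P<1$ be constant, and let $S$ be unit-mean Gamma. Fix a shape $k_0\ge1$. For all large $n$, and all $k$ large enough depending on $n$, the average AoI under shape $k$ exceeds that under shape $k_0$ by at least $cPn/\ln n$.

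By Theorem 2(a), no shape $k\ge1$ has a penalty of larger order than these nearly deterministic ones. In contrast, if $S\equiv1$, packets wait only at queue $1$ and $G_n\le1$. The average AoI of a long line is thus discontinuous at zero variance. This does not contradict the numerical findings of [5], which vary the computation time in front of a single exponential link.

## V. Conclusions

We studied a computation queue followed by $n$ identical non-preemptive links with packet replacement. Under bounded variance and kurtosis, its gap to the best non-preemptive average AoI is $O(n/\sqrt{\log n})$. This order cannot be improved once the kurtosis bound exceeds an absolute constant. For Gamma links of shape at least one, the worst-case order is $n/\log n$, and a constant back-to-back source with $P<1$ reaches it as the variance vanishes. The results are asymptotic in $n$ and the constants are not optimized. Unequal links and peak AoI are not covered.
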